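\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A short proof of asymptotic regularity for the alternating Halpern-Mann iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Leu\c{s}tean and Pinto on rates of $T$- and $U$-asymptotic regularity for the alternating Halpern-Mann iteration in $UCW$-hyperbolic spaces. By shrinking a segment about its midpoint before applying uniform convexity, we obtain one estimate from which all their rates of this kind can be read off, including the sharper ones that previously needed a second argument. The same estimate gives a single common rate, with no extra hypothesis on the modulus of uniform convexity.
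\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a $W$-hyperbolic space $X$, and let $T$ and $U$ be nonexpansive self-mappings of $C$. Given $x_0,u\in C$ and parameters $\alpha_n,\beta_n\in[0,1]$, the alternating Halpern-Mann iteration of Dinis and Pinto \cite{DP} is
\begin{equation}\label{HM}
y_n=(1-\alpha_n)Tx_n+\alpha_nu,\qquad x_{n+1}=(1-\beta_n)Uy_n+\beta_ny_n.
\end{equation}
Each round is a Halpern step \cite{Hal} for $T$ followed by a Mann step \cite{Man} for $U$.

Suppose that $T$ and $U$ have a common fixed point. For CAT(0) spaces and suitable parameters, it was shown in \cite{DP}, with explicit rates, that the five distances
\begin{equation}\label{five}
d(y_n,Uy_n),\quad d(x_n,y_n),\quad d(y_n,Ty_n),\quad d(x_n,Ux_n),\quad d(x_n,Tx_n)
\end{equation}
tend to $0$. The main theorem of Leu\c{s}tean and Pinto \cite[Proposition~3.5 and Corollary~3.6]{LP} provides such rates in every $UCW$-hyperbolic space. Pischke and Powell \cite{PP} later followed the same plan for a stochastic version of \eqref{HM} in normed spaces.

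The proof in \cite{LP} applies uniform convexity in a ball whose radius varies with $n$. The gain is proportional to this radius, which must therefore be bounded from below. That bound costs a power of the error, so to recover the CAT(0) rates the argument is run a second time, under an additional hypothesis on the modulus \cite[Remark~3.7]{LP}. The same two cases occur in \cite[Lemma~4.2]{Leu10}. The rates for the last four distances in \eqref{five} are then built one from another. Our aim is

\begin{center}
\textit{to deduce all these rates from one estimate that does not involve the radius.}
\end{center}

The main idea is to shrink the segment about its midpoint by a factor $h$, chosen so that the shorter segment lies in a ball of radius $hK$, where $K$ is a fixed bound. When uniform convexity is applied there, $h$ cancels (Lemma~\ref{depth}). The gain no longer depends on the radius, and the second run is not needed. We then bound all five distances by one expression (Proposition~\ref{step}), which replaces the chain of rates. The theorem of \cite{LP}, with its original rates, follows by substitution (Theorem~\ref{LPthm}), as does a simpler common rate (Corollary~\ref{common}). No auxiliary result is quoted in these proofs.

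Several ingredients are not new. The recurrence \eqref{rec} is essentially that of \cite{DP}, and unrolling it is the usual proof of Xu's lemma \cite{Xu}. From \cite{DP,LP} we keep the comparison of the distances from $x_n$, $y_n$ and $x_{n+1}$ to a common fixed point, an idea familiar from the work of Bruck and Reich \cite{BR}. The reduction of an arbitrary point of a segment to its midpoint goes back to Groetsch \cite{Gro}, and to Leu\c{s}tean \cite{Leu07} in the present setting. The shrinking step is a metric counterpart of the fact that $\delta_X(\eps)/\eps$ is nondecreasing when $\delta_X$ is the modulus of convexity of a normed space (see \cite{Fig}). A related estimate for squared distances is called property (M) in \cite{PS}.

Our terminology is that of \cite{LP}. Let $(a_n)$ be a sequence of nonnegative reals and $\varphi:\N\to\N$. We call $\varphi$
\begin{enumerate}
\item a \emph{rate} for $(a_n)$ if $a_n\le\frac1{k+1}$ whenever $n\ge\varphi(k)$;
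\item a \emph{Cauchy modulus} for $\sum a_n$ if $\sum_{i>\varphi(k)}a_i\le\frac1{k+1}$ for all $k$;
\item a \emph{rate of divergence} for $\sum a_n$ if $\sum_{i\le\varphi(k)}a_i\ge k$ for all $k$.
\end{enumerate}
Rates for $(d(z_n,z_{n+1}))$ and for $(d(z_n,Sz_n))$ are called rates of asymptotic regularity and of $S$-asymptotic regularity of $(z_n)$, respectively.

\section{Preliminaries}

\subsection{$UCW$-hyperbolic spaces}

A \emph{$W$-hyperbolic space} \cite{Koh} is a metric space $(X,d)$ with a mapping $W:X^2\times[0,1]\to X$ such that, for all arguments,
\[
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,y,\lambda),W(x',y',\lambda))\le(1-\lambda)d(x,x')+\lambda d(y,y').
\end{array}
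\]
We write $(1-\lambda)x+\lambda y$ for $W(x,y,\lambda)$. By (W1) and the triangle inequality, this point is at distance $\lambda d(x,y)$ from $x$ and $(1-\lambda)d(x,y)$ from $y$.

Such a space is \emph{$UCW$-hyperbolic} \cite{Leu07,Leu10} with modulus $\eta:(0,\infty)\times(0,2]\to(0,1]$ if $\eta$ is nonincreasing in its first argument and
\begin{equation}\label{UC}
d(x,p),\,d(y,p)\le r,\ \ d(x,y)\ge\theta r\quad\Longrightarrow\quad
d\left(\tfrac12x+\tfrac12y,p\right)\le(1-\eta(r,\theta))r
\end{equation}
for all $x,y,p\in X$, $r>0$ and $\theta\in(0,2]$.

In a $UCW$-hyperbolic space, if $a+b=d(x,y)$, then at most one point is at distance $a$ from $x$ and $b$ from $y$ (cf.\ \cite{Leu07}). Indeed, the midpoint of two distinct such points would be at distance less than $a$ from $x$, by \eqref{UC}, and at most $b$ from $y$, by (W1). It follows that the points $z_t=(1-t)x+ty$ satisfy
\begin{equation}\label{seg}
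(1-\lambda)z_t+\lambda z_{t'}=z_{(1-\lambda)t+\lambda t'},
\end{equation}
because, by (W2), the two sides divide the distance from $z_t$ to $z_{t'}$ in the same way.

For $K>0$ and $0<\eps\le2K$, put
\[
\omega_K(\eps)=\min\{\eps,\ 2K\eta(K,\eps/K)\}.
\]

\begin{lemma}\label{depth}
Let $(X,\eta)$ be a $UCW$-hyperbolic space. If $d(x,p),d(y,p)\le r\le K$ and $d(x,y)\ge\eps>0$, then, for all $t\in[0,1]$,
\[
d((1-t)x+ty,p)\le r-\min\{t,1-t\}\,\omega_K(\eps).
\]
\end{lemma}
\begin{proof}
Let $\mu=d(z_{1/2},p)$ and $g=r-\mu$. For $h\in[0,1]$, the two points $z_{(1\pm h)/2}$ are $(1-h)z_{1/2}+hy$ and $(1-h)z_{1/2}+hx$, by \eqref{seg}. So (W1) gives
\begin{equation}\label{shrink}
d(z_{(1\pm h)/2},p)\le\mu+hg=r-(1-h)g.
\end{equation}
Taking $h=|2t-1|$, we see that it suffices to prove $2g\ge\omega_K(\eps)$.

If $\mu=0$, then $2g=2r\ge\eps$. Otherwise take $h=\mu/(K-g)\in(0,1]$, so that $\mu+hg=hK$. The two points in \eqref{shrink} are then within $hK$ of $p$ and at least $h\eps$ apart, and their midpoint is $z_{1/2}$ by \eqref{seg}. By \eqref{UC} and the monotonicity of $\eta$,
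\[
hg=hK-\mu\ge hK\eta(hK,\eps/K)\ge hK\eta(K,\eps/K).
\]
Now divide by $h$.
\end{proof}

\subsection{Alternating Halpern-Mann iteration}

From now on $X$ is $W$-hyperbolic, $(x_n)$ and $(y_n)$ are given by \eqref{HM}, $p$ is a common fixed point of $T$ and $U$, and $K$ is a positive integer with $d(x_0,p),d(u,p)\le K$. We write $\omega=\omega_K$ and
\begin{gather*}
s_n=d(x_n,x_{n+1}),\qquad e_n=s_n+2K\alpha_n,\\
c_n=2K\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\big).
\end{gather*}

The set $B=\{z\in C: d(z,p)\le K\}$ is convex, is invariant under $T$ and $U$, and contains $x_0$ and $u$. Hence the whole iteration takes place in $B$, whose diameter is at most $2K$. For points of $B$, (W4) and (W2) give
\[
d(W(x,y,\lambda),W(x',y',\lambda'))\le(1-\lambda)d(x,x')+\lambda d(y,y')+2K|\lambda-\lambda'|.
\]
Applied to the two steps of \eqref{HM}, this yields $d(y_n,y_{n+1})\le(1-\alpha_n)s_n+2K|\alpha_{n+1}-\alpha_n|$ and $s_{n+1}\le d(y_n,y_{n+1})+2K|\beta_{n+1}-\beta_n|$. Therefore
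\begin{equation}\label{rec}
\max\{s_{n+1},\,d(y_n,y_{n+1})\}\le(1-\alpha_n)s_n+c_n.
\end{equation}

\section{Main results}

The conditions on the parameters are those of \cite{DP,LP}:
\begin{center}
\begin{tabular}{ll}
(Q1) & $\sigma_1$ is a rate for $(\alpha_n)$;\\[1mm]
(Q2) & $\sigma_2$ is a rate of divergence for $\sum\alpha_n$;\\[1mm]
(Q3) & $\sigma_3$ is a Cauchy modulus for $\sum|\alpha_{n+1}-\alpha_n|$;\\[1mm]
(Q4) & $\sigma_4$ is a Cauchy modulus for $\sum|\beta_{n+1}-\beta_n|$;\\[1mm]
(Q5) & $\Lambda\ge2$ is an integer and $\min\{\beta_n,1-\beta_n\}\ge1/\Lambda$ for all $n$.
\end{tabular}
\end{center}

\subsection{Asymptotic regularity in $W$-hyperbolic spaces}

The function $\Gamma_1$ below is the rate obtained for $(s_n)$ in \cite[Proposition~3.1(i)]{LP}. If we keep the unused tail of $\sum c_n$, it serves for two more sequences.

\begin{proposition}\label{velocity}
Suppose that (Q2)--(Q4) hold, and let
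\begin{align*}
m_k&=1+\max\{\sigma_3(8K(k+1)-1),\ \sigma_4(8K(k+1)-1)\},\\
\Gamma_1(k)&=\sigma_2\big(m_k+1+\lceil\ln(4K(k+1))\rceil\big)+1.
\end{align*}
Then $\Gamma_1$ is a rate of asymptotic regularity of both $(x_n)$ and $(y_n)$. If $\alpha_n\to0$, it is also a rate for $(e_n)$.
\end{proposition}
\begin{proof}
Let $n\ge\Gamma_1(k)$ and $m=m_k$. By (Q2) and $\alpha_i\le1$, we have $n>m$ and $\sum_{i=m}^{n-1}\alpha_i\ge\ln(4K(k+1))$. By (Q3) and (Q4), $\sum_{i\ge m}c_i\le\frac1{2(k+1)}$. Iterating \eqref{rec} from $s_m\le2K$ and using $1-\alpha_i\le\exp(-\alpha_i)$, we get
\[
s_n+\sum_{i\ge n}c_i\le2K\exp\Big(-\sum_{i=m}^{n-1}\alpha_i\Big)+\sum_{i\ge m}c_i\le\frac1{k+1}.
\]
The left side bounds $s_n$ and, by \eqref{rec}, $d(y_n,y_{n+1})$. If $\alpha_n\to0$, it also bounds $e_n$, since then $\alpha_n=\sum_{i\ge n}(\alpha_i-\alpha_{i+1})$.
\end{proof}

\subsubsection{Linear rates}

The next bounds are not needed for the main theorem. In \cite[Proposition~3.4]{LP} they are derived from a version of a lemma of Sabach and Shtern \cite{SS}, whose induction is very short in this case.

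\begin{proposition}\label{linear}
If $\alpha_n=\frac2{n+2}$ and $(\beta_n)$ is constant, then $s_n\le\frac{4K}{n+2}$ and $d(y_n,y_{n+1})\le\frac{4K}{n+3}$ for all $n$.
\end{proposition}
\begin{proof}
We have $s_0\le2K=2K\alpha_0$. If $s_n\le2K\alpha_n$, then the right side of \eqref{rec} is at most $2K(2\alpha_n-\alpha_n^2-\alpha_{n+1})\le2K\alpha_{n+1}$, because $2(\alpha_n-\alpha_{n+1})=\alpha_n\alpha_{n+1}\le\alpha_n^2$.
\end{proof}

\subsection{$T$- and $U$-asymptotic regularity in $UCW$-hyperbolic spaces}

Let $(X,\eta)$ now be a $UCW$-hyperbolic space. Write $D_n=d(y_n,Uy_n)$, and let $R_n$ be the largest of the five distances \eqref{five}. All the remaining rates come from the following statement about one round of the iteration.

\begin{proposition}\label{step}
Suppose that (Q5) holds, and let $n\in\N$ and $\eps\in(0,1]$. If $\Lambda e_n<\omega(\eps)$, then $D_n<\eps$ and $R_n<2\eps$.
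\end{proposition}
\begin{proof}
Put $r=d(y_n,p)$, so that $d(Uy_n,p)\le r\le K$. Since $d(y_n,Tx_n)\le2K\alpha_n$ and $d(Tx_n,p)\le d(x_n,p)$,
\[
d(x_{n+1},p)\ge d(x_n,p)-s_n\ge r-e_n>r-\omega(\eps)/\Lambda.
\]
Lemma~\ref{depth}, with $x=Uy_n$, $y=y_n$ and $t=\beta_n$, therefore forces $D_n<\eps$.

Passing through $x_{n+1}$, we have $d(x_n,y_n)\le s_n+(1-\beta_n)D_n$ and $d(x_n,Uy_n)\le s_n+\beta_nD_n$. As $T$ and $U$ are nonexpansive,
\begin{align*}
d(x_n,Ux_n)&\le d(x_n,y_n)+d(x_n,Uy_n)\le D_n+2s_n,\\
d(x_n,Tx_n),\ d(y_n,Ty_n)&\le d(x_n,y_n)+d(y_n,Tx_n)\le D_n+e_n.
\end{align*}
Thus $R_n\le D_n+2e_n$, and $2e_n\le\Lambda e_n<\omega(\eps)\le\eps$.
\end{proof}

We can now read off \cite[Proposition~3.5, Corollary~3.6 and Remark~3.7]{LP}, with the rates exactly as given there.

\begin{theorem}[Leu\c{s}tean and Pinto]\label{LPthm}
Suppose that (Q1) and (Q5) hold and that $\Delta$ is a rate of asymptotic regularity of $(x_n)$. Put $P_k=\big\lceil\Lambda^2/\eta\big(K,\frac1{K(k+1)}\big)\big\rceil$.
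\begin{enumerate}
\item The five sequences \eqref{five} have, in that order, the rates
\begin{align*}
\Gamma_3(k)&=\max\{\Delta(2P_k(k+1)-1),\ \sigma_1(2P_kK(k+1)-1)\},\\
\Omega(k)&=\max\{\Delta(2k+1),\ \Gamma_3(2k+1)\},\\
\Gamma_4(k)&=\max\{\Omega(2k+1),\ \sigma_1(4K(k+1)-1)\},\\
\Gamma_5(k)&=\max\{\Omega(4k+3),\ \Gamma_3(2k+1)\},\\
\Gamma_6(k)&=\max\{\Omega(4k+3),\ \Gamma_4(2k+1)\}.
\end{align*}
\item If $\eta(r,\theta)=\theta\tilde\eta(r,\theta)$ with $\tilde\eta$ nondecreasing in $\theta$, then $\eta$ may be replaced by $\tilde\eta$ in the definition of $P_k$.
\end{enumerate}
In particular, under (Q1)--(Q5), both statements hold with $\Delta=\Gamma_1$.
\end{theorem}
\begin{proof}
Let $\eps=\frac1{k+1}$ and $n\ge\Gamma_3(k)$. Then $s_n$ and $K\alpha_n$ are at most $\eps/(2P_k)$, so
\[
\Lambda e_n\le\frac{3\Lambda\eps}{2P_k}<\frac{\Lambda^2\eps}{P_k}\le\eps\,\eta(K,\eps/K)\le\omega(\eps).
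\]
In case (ii) the same line holds with $\tilde\eta$, since $\eps\tilde\eta(K,\eps/K)=K\eta(K,\eps/K)$ and $\tilde\eta(K,\eps/K)\le\tilde\eta(K,1)\le1$. By Proposition~\ref{step}, $D_n<\frac1{k+1}$ and $R_n<\frac2{k+1}$.

Each of $\Omega(k)$, $\Gamma_4(k)$, $\Gamma_5(k)$ and $\Gamma_6(k)$ is at least $\Gamma_3(j)$ for some $j\ge2k+1$. So each of these four functions is even a rate for $(R_n)$. The last assertion follows from Proposition~\ref{velocity}.
\end{proof}

The same two propositions give a rate with a simpler form. It does not involve $\sigma_1$ and needs no factorization of $\eta$.

\begin{corollary}\label{common}
Suppose that $\alpha_n\to0$ and that (Q2)--(Q5) hold. Then
\[
\Phi(k)=\Gamma_1\Big(\Big\lfloor\Lambda\big/\omega\big(\tfrac1{k+1}\big)\Big\rfloor\Big)
\]
is a rate of $U$-asymptotic regularity of $(y_n)$, and $k\mapsto\Phi(2k+1)$ is a rate for all five sequences \eqref{five}.
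\end{corollary}
\begin{proof}
For $n\ge\Phi(k)$, Proposition~\ref{velocity} gives $\Lambda e_n<\omega\big(\frac1{k+1}\big)$, so Proposition~\ref{step} applies.
\end{proof}

\subsubsection{Quadratic rates in CAT(0) spaces}

Every CAT(0) space is $UCW$-hyperbolic with modulus $\eta(r,\theta)=\theta^2/8$ \cite{Leu07}. For this modulus, Theorem~\ref{LPthm}(ii) contains \cite[Proposition~3.8]{LP}, and $\omega(\eps)=\eps^2/(4K)$ for $\eps\in(0,1]$.

\begin{corollary}
Let $X$ be a CAT(0) space, let $\alpha_n=\frac2{n+2}$, and let $(\beta_n)$ be a constant sequence satisfying (Q5). Then $k\mapsto2^5K^2\Lambda(k+1)^2$ is a rate of $U$-asymptotic regularity of $(y_n)$, and $k\mapsto2^7K^2\Lambda(k+1)^2$ is a rate for all five sequences \eqref{five}.
\end{corollary}
\begin{proof}
By Proposition~\ref{linear}, $e_n\le\frac{8K}{n+2}$. Hence $\Lambda e_n<\omega(\eps)$ as soon as $n\ge32K^2\Lambda/\eps^2$. Apply Proposition~\ref{step} with $\eps=\frac1{k+1}$ and with $\eps=\frac1{2(k+1)}$.
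\end{proof}

This implies \cite[Proposition~3.9]{LP}, where the rates are $2^jK^2\Lambda^2(k+1)^2-2$, with $j=6$ for the first sequence in \eqref{five} and $j\in\{8,10,12\}$ for the others.

\end{document}
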